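# A Calculus Proof of the Smallest Singular Value Bound for Non-Centered Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_N \in \mathbb{R}^{N\times d}$ be the sum of a standard Gaussian matrix and an arbitrary fixed matrix. Tu proved that $\mathbb{E}\sigma_{\min}(X_N) \ge \sqrt{N-d}-\sqrt d-1$, with a Gaussian lower tail, using Gordon's min-max theorem and Gaussian concentration. This note gives a short proof that uses neither, and does not assume the centered case. After projecting out the mean, we apply the divergence theorem once to the joint density of the singular values. The expectation and tail bounds follow together, and the tail improves from $e^{-t^2/2}$ to $e^{-t^2}$. We also derive Tu's negative result for adapted means from the triangle inequality.

## 1 Introduction

We study design matrices $X_N\in\mathbb{R}^{N\times d}$, with $N>d$, whose rows are generated by
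$$x_i=\mu_i+w_i\,,\qquad w_i\sim\mathcal N(0,I_d)\,. \tag{1.1}$$
The $w_i$ are independent, and the bias $\mu_i$ is a function of $w_1,\dots,w_{i-1}$. Writing $\|\cdot\|$ for the Euclidean norm, we ask how small the biases can make $\sigma_{\min}(X_N)=\min_{\|v\|=1}\|X_Nv\|$.

The main theorem of Tu [11, Theorem 2.1] answers this for non-random biases. If $N\ge 2d$, then for all $t>0$,
$$\mathbb{E}\sigma_{\min}(X_N)\ge\sqrt{N-d}-\sqrt d-1\,,\qquad \mathbb{P}\big\{\sigma_{\min}(X_N)<\sqrt{N-d}-\sqrt d-1-t\big\}\le e^{-t^2/2}\,. \tag{1.2}$$
His proof has three outside inputs: Gordon's comparison theorem [5], concentration for Lipschitz functions of a Gaussian vector, and the monotonicity in $n$ of $\mathbb{E}\|g\|-\sqrt n$ for $g\sim\mathcal N(0,I_n)$.

One step of that proof restricts attention to directions orthogonal to the columns of $\mathbb{E}X_N$. Taking this step first reduces (1.2) to the centered bound of Davidson and Szarek [3]. This shortens the text but leaves the difficulty in place, since the standard proof of the centered bound uses the same three inputs. Gordon's theorem is also an ingredient in the recent work of Hu, Song and Wu [6] on shifted square matrices. Ledoux and Rider [8] avoid it for centered ensembles by analyzing tridiagonal models, but their estimates carry unspecified constants.

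We keep the projection, which comes from Tu's argument, and replace all three inputs by one integration by parts. The only fact we need about random matrices is the Jacobian of the singular value decomposition, and we recall its computation. Section 2 contains the whole proof of (1.2). Section 3, which is independent of it, simplifies the proof that no such bound survives when the biases are adapted.

## 2 Independent Design with Fixed Biases

We prove a slightly stronger statement than (1.2).

**Theorem 2.1.** *Suppose that the biases in (1.1) are non-random, and set $a:=\sqrt{N-d-1}-\sqrt d$. Then $\mathbb{E}\sigma_{\min}(X_N)\ge a$, and for every $t>0$,*
$$\mathbb{P}\{\sigma_{\min}(X_N)<a-t\}\le e^{-t^2}\,.$$

Since $\sqrt{N-d-1}\ge\sqrt{N-d}-1$, both parts of (1.2) follow.

The techniques we use have well-known precedents. Edelman [4] and Chen and Dongarra [2] bound the smallest singular value by estimating the joint density pointwise. This works well near zero, but for tall matrices it misses the threshold in (1.2) by a constant factor. We differentiate the density instead. The algebra is of the kind used in Aomoto's proof of Selberg's formula [1], and in deriving differential equations for averaged characteristic polynomials (see [10, Section 3]). Our observation is that when the distinguished variable is the smallest singular value, the one surviving boundary term has a favorable sign. The final passage to a tail bound is in the style of Herbst's argument [7].

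### 2.1 Proof of Theorem 2.1

We start from the following classical formula (see e.g. [4]).

**Lemma 2.2** (Joint density)**.** *Let $G\in\mathbb{R}^{n\times d}$ have i.i.d. $\mathcal N(0,1)$ entries, with $k:=n-d\ge0$. On the cone $C:=\{0<s_1<\dots<s_d\}$, its singular values have density*
$$\psi(s)=c_{n,d}\prod_{i=1}^d s_i^k\,e^{-s_i^2/2}\prod_{i<j}(s_j^2-s_i^2)\,.$$

*Proof.* The density of $G$ is proportional to $e^{-\sum_i s_i^2/2}$. By orthogonal invariance, it suffices to compute the Jacobian of the singular value decomposition at an $n\times d$ diagonal matrix $S$. There $dG=dS+\Omega S-S\Omega'$, with $\Omega,\Omega'$ skew-symmetric. For $i<j\le d$, the entries $(i,j)$ and $(j,i)$ are $s_j\Omega_{ij}-s_i\Omega'_{ij}$ and $-s_i\Omega_{ij}+s_j\Omega'_{ij}$, which contribute the determinant $s_j^2-s_i^2$. For each of the $k$ rows $i>d$, the entry $(i,j)$ is $s_j\Omega_{ij}$, which contributes $s_j$. ∎

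**Removing the biases.** Write $X_N=M+A$ with $M$ fixed and $A$ standard Gaussian, and let $n:=N-d$. As $M$ has rank at most $d$, there is a fixed $U\in\mathbb{R}^{N\times n}$ with orthonormal columns and $U^{\mathsf T}M=0$. Then $G:=U^{\mathsf T}X_N=U^{\mathsf T}A$ is standard Gaussian, and $\|X_Nv\|\ge\|Gv\|$ for all $v$. It is therefore enough to prove both bounds for $\sigma:=\sigma_{\min}(G)$. We may assume that $k=n-d\ge2$, since otherwise $a\le0$.

**Differentiating the density.** Let the indices $j,\ell$ range over $\{2,\dots,d\}$, and define
$$r_j:=\frac1{s_j^2-s_1^2}\,,\qquad R:=\sum_j r_j\,,\qquad T:=\sum_{j\ne\ell}r_jr_\ell\,,$$
where the last sum is over ordered pairs. As a function of $s_1$, the density is proportional to $s_1^ke^{-s_1^2/2}\prod_j(s_j^2-s_1^2)$. The product rule gives
$$\frac{\partial_1^2\psi}{\psi}=\frac{k(k-1)}{s_1^2}-2k-1+s_1^2-(4k+2-4s_1^2)R+4s_1^2T\,. \tag{2.1}$$
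The same sums $R$ and $T$ appear when we differentiate in the other variables. Multiplying $\psi$ by $r_j$ deletes its factor $s_j^2-s_1^2$, so
$$\begin{aligned}
\sum_j\frac{\partial_j(s_jr_j\psi)}{\psi}&=\sum_j r_j\Big(k+1-s_j^2+\sum_{\ell\ne j}\frac{2s_j^2}{s_j^2-s_\ell^2}\Big)\\
&=(k+1-s_1^2)R-(d-1)-s_1^2T\,.
\end{aligned} \tag{2.2}$$
For the second line, we used $s_j^2r_j=1+s_1^2r_j$, and paired $(j,\ell)$ with $(\ell,j)$ through
$$\frac{s_j^2r_j-s_\ell^2r_\ell}{s_j^2-s_\ell^2}=-s_1^2r_jr_\ell\,.$$
Adding four times (2.2) to (2.1) cancels $T$. Since $R\ge0$ on $C$, we obtain
$$\begin{aligned}
\frac{\partial_1^2\psi+4\sum_j\partial_j(s_jr_j\psi)}{\psi}&=\frac{k(k-1)}{s_1^2}+s_1^2-2k+3-4d+2R\\
&\ge\Big(\frac{k-1}{s_1}-s_1\Big)^2-4d\,.
\end{aligned} \tag{2.3}$$

**Integrating over the cone.** Fix $\theta\ge0$, and let $F$ be the vector field with components
$$F_1:=e^{-\theta s_1}(\partial_1\psi+\theta\psi)\,,\qquad F_j:=4e^{-\theta s_1}s_jr_j\psi\,.$$
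We have $\partial_1F_1=e^{-\theta s_1}(\partial_1^2\psi-\theta^2\psi)$, so by (2.3),
$$\operatorname{div}F\ge\Big[\Big(\frac{k-1}{s_1}-s_1\Big)^2-4d-\theta^2\Big]e^{-\theta s_1}\psi\,.$$
Each component of $F$ is a polynomial times $e^{-\theta s_1-\|s\|^2/2}$. The divergence theorem thus applies on $C$, with no contribution from infinity. The outward flux through every face is non-positive:

- On $\{s_1=0\}$, we have $F_1=0$ because $k\ge2$.
- On $\{s_j=s_{j+1}\}$ with $j\ge2$, both $F_j$ and $F_{j+1}$ vanish, since they retain the factor $s_{j+1}^2-s_j^2$.
- On $\{s_1=s_2\}$, the outward normal points along $e_1-e_2$. Here $F_2\ge0$, and $F_1\le0$ because $\psi$ is positive inside $C$ and vanishes when $s_1$ reaches $s_2$.

Hence $\int_C\operatorname{div}F\le0$, which gives
$$\mathbb{E}\Big[\Big(\frac{k-1}{\sigma}-\sigma\Big)^2e^{-\theta\sigma}\Big]\le(4d+\theta^2)\,\mathbb{E}e^{-\theta\sigma}\,. \tag{2.4}$$

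**Deducing both bounds.** Let $m=m(\theta):=\mathbb{E}[\sigma e^{-\theta\sigma}]/\mathbb{E}e^{-\theta\sigma}$ be the mean of $\sigma$ under the law tilted by $e^{-\theta\sigma}$. The function $x\mapsto(k-1)/x-x$ is convex on $(0,\infty)$. Applying Jensen's inequality and Cauchy–Schwarz under the tilted law, we get from (2.4) that
$$\frac{k-1}{m}-m\le\sqrt{4d+\theta^2}\le2\sqrt d+\theta\,.$$
Multiplying by $m$ and completing the square gives $(m+\sqrt d+\theta/2)^2\ge k-1+d=N-d-1$. In other words,
$$m(\theta)\ge a-\theta/2\,.$$
At $\theta=0$, this says that $\mathbb{E}\sigma\ge a$. Since $m(\theta)=-\frac{d}{d\theta}\log\mathbb{E}e^{-\theta\sigma}$, integrating from zero gives $\mathbb{E}e^{\theta(a-\sigma)}\le e^{\theta^2/4}$. Markov's inequality with $\theta=2t$ now yields $\mathbb{P}\{\sigma<a-t\}\le e^{-t^2}$. ∎

## 3 The Adaptive Case

Tu [11, Theorem 3.1] also shows that adapted biases can destroy the lower bound. For $d=2$ and $\mu_i=\rho x_{i-1}$, with $N$ large and $\rho$ large in terms of $N$, he obtains $\sigma_{\min}(X_N)=O(\rho^{-1}\sqrt N)$ with probability $9/10$. His proof combines exact moment computations with the Carbery–Wright inequality. The following statement contains that result.

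**Theorem 3.1.** *Let $d\ge2$ and $\rho>1$, and take $\mu_i=\rho x_{i-1}$ in (1.1), with $x_0=0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sigma_{\min}(X_N)\le\frac{\sqrt{Nd/\delta}}{\rho-1}\,.$$

The proof tests a direction orthogonal to the last state. This choice of coordinates comes from the asymptotic analysis of explosive autoregressions by Phillips and Magdalinos [9].

### 3.1 Proof of Theorem 3.1

Let $A$ be the matrix with rows $w_i$. Since $d\ge2$, there is a unit vector $v$ with $\langle x_N,v\rangle=0$. For $i<N$, the recursion reads
$$\rho\langle x_i,v\rangle=\langle x_{i+1},v\rangle-\langle w_{i+1},v\rangle\,.$$
The last coordinate of $X_Nv$ is zero, so the triangle inequality gives $\rho\|X_Nv\|\le\|X_Nv\|+\|Av\|$. Hence $(\rho-1)\sigma_{\min}(X_N)\le\|A\|_F$ for every realization, where $\|\cdot\|_F$ is the Frobenius norm. As $\mathbb{E}\|A\|_F^2=Nd$, Markov's inequality finishes the proof. ∎
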